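# Dual norm based iterations with Poisson fidelity can miss the minimal norm solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung, Resmerita and Vese restore images by a Bregman iteration based on the square of the $BV$ norm, with a Gaussian, Laplace or Poisson fidelity term. We ask whether the noise model affects the recovered image when there is no noise. It does. Let the data be bounded and positive almost everywhere, but not bounded away from zero. For every sufficiently small regularization parameter we construct a spatially varying blur, with a bounded doubly stochastic kernel, for which the Poisson iterates are uniquely determined and alternate forever between neighborhoods of two wrong images. In the same problem, the Gaussian and Laplace iterates converge to the true image, which is the unique minimal norm solution and satisfies a source condition. Consequently, for bounded positive data, the Poisson iteration selects minimal norm solutions for all such blurs and all parameters if and only if the data are bounded away from zero. Otherwise its cluster points can exceed the minimal norm by any factor less than $2$, and the constant $2$ is sharp. If the norm is not squared, every factor can be exceeded.

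**Key words:** Proximal point method, Bregman iteration, Kullback–Leibler divergence, minimal norm solution, bounded variation.

## 1 Introduction

An iterative regularization method for $Ku=f$ has two ingredients. The fidelity term is meant to describe the noise, and the penalty is meant to decide among the solutions. Our aim is to find out whether these roles are really separate for the dual norm based method of [14].

Osher et al [15] introduced Bregman iteration for total variation restoration with a quadratic fidelity. Iusem and Resmerita [12] developed a proximal point method in nonreflexive Banach spaces, based on the square of the norm. Jung, Resmerita and Vese [14] applied it in $BV(\Omega)$, treating Gaussian, Laplace and Poisson noise by one algorithm. Their convergence results state that weak\* cluster points solve the equation, without saying which solutions occur. Bregman iterations for Poisson data were also proposed by Brune et al [5] and by Benfenati and Ruggiero [2].

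The known selection results suggest that the fidelity is irrelevant. For the quadratic fidelity, Frick and Scherzer [8] and Frick et al [7] proved that cluster points minimize the penalty among all solutions. Jin and Zhong [13] proved convergence to such a solution for powers of a norm as fidelity and uniformly convex penalties. In finite dimensions, Gunasekar et al [10] showed that the solution reached by mirror descent is the same for all losses with a unique finite root. On the negative side, Güler [9] and Hundal [11] gave proximal and projection sequences that do not converge in norm. Those examples lie in Hilbert space, and the sequences still converge weakly.

We show that two of the three noise models of [14] can recover the true image while the third has no limit and no correct cluster point. We determine the data for which this can happen, and we find the worst possible excess of the norm. To our knowledge, no dependence of this kind on the fidelity term was known. The result also identifies an effect of squaring the norm: the excess is at most a factor $2$ with the square, and is unbounded without it.

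In Section 2, we recall the algorithm and its basic estimates. In Section 3, we state the main result, Theorem 3.2, after a short treatment of the cases in which the minimal norm solution is selected. Section 4 contains the construction. There we prescribe the iterates first and build the operator afterwards, a strategy familiar from worst-case analysis [16] and from counterexamples in convex optimization [3].

## 2 Preliminaries

Let $\Omega=(0,1)^d$ with $d\ge1$. We equip $BV(\Omega)$ with the norm
$$\|u\|=\|u\|_1+|Du|(\Omega),$$
and denote the dual norm by $\|\cdot\|_*$. Both the duality pairing and $\int_\Omega vw$ are written $\langle v,w\rangle$. Bounded sets of $BV(\Omega)$ are relatively compact in $L^1(\Omega)$, and on them weak\* convergence is $L^1$ convergence [1]. Cluster points are understood in this sense.

We call $Ku(x')=\int_\Omega\kappa(x',x)u(x)\,dx$ a *blur* if $\kappa$ is measurable, bounded and nonnegative, and $K1=K^*1=1$.

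**Assumptions (A)**

- $f\in L^\infty(\Omega)$ and $f>0$ a.e.
- $K$ is a blur, and $Ku=f$ has a solution in $BV(\Omega)$.

By compactness there is then a solution $u^\dagger$ of minimal norm. We put $g(u)=S(f,Ku)$, where $S$ is one of
$$S_G(f,w)=\tfrac12\|f-w\|_2^2,\qquad S_L(f,w)=\|f-w\|_1,\qquad S_P(f,w)=\int_\Omega f\,\varphi\Big(\frac{w-f}{f}\Big).$$
Here $\varphi(r)=r-\log(1+r)$ for $r>-1$, and $\varphi(r)=+\infty$ otherwise. Thus $S_P$ is the Kullback–Leibler fidelity of [14].

We also consider a *capped* Poisson fidelity $S_\Lambda$, with $\Lambda>1$. It is obtained by replacing $\varphi$, to the left of $1/\Lambda-1$, by its tangent line at that point. In the gradient, this replaces $f/w$ by $f/\max\{w,f/\Lambda\}$.

Let $h(u)=\frac1q\|u\|^q$ with $q\in\{1,2\}$. For $u\neq0$, and for all $u$ if $q=2$,
$$\xi\in\partial h(u)\iff \|\xi\|_*=\|u\|^{q-1}\ \text{ and }\ \langle\xi,u\rangle=\|u\|^q. \tag{1}$$

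**Algorithm 2.1.** Fix $\lambda>0$ and let $u_0=0$, $\xi_0=0$. For $k\ge1$:

- Compute a minimizer $u_k$ of $g(u)+\lambda[h(u)-\langle\xi_{k-1},u\rangle]$.
- Choose $\eta_k\in\partial g(u_k)$ and $\xi_k\in\partial h(u_k)$ with $\eta_k+\lambda(\xi_k-\xi_{k-1})=0$.

For $q=2$ this is [14, Algorithm 4.1] with exact minimization. For $q=1$ it is the Bregman iteration of the $BV$ norm. The next estimates are standard (see [6], [12]), and we include the short proof.

**Proposition 2.2.** *Let $q=2$ and let (A) hold. Then Algorithm 2.1 is well defined, and every sequence that it generates has the following properties:*

*i) $\sum_k\langle\eta_k,u_k-u^\dagger\rangle\le\lambda h(u^\dagger)$, the terms being nonnegative, and $k\,g(u_k)\to0$;*

*ii) $\|u_k\|\le2\|u^\dagger\|$ for all $k$;*

*iii) all cluster points solve $Ku=f$, and $\|Ku_k-f\|_\infty\to0$.*

*Proof:* If $\xi_{k-1}\in L^\infty(\Omega)$, the functional to be minimized is proper, coercive and $L^1$ lower semicontinuous. Hence $u_k$ exists, and the sum rule gives $\eta_k$ and $\xi_k$, since $h$ is continuous. The function $g$ is bounded on an $L^1$ neighborhood of the constant $1$. Therefore its subgradients lie in $L^\infty(\Omega)$, and so does $\xi_k$.

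Put $D_k(u)=h(u)-h(u_k)-\langle\xi_k,u-u_k\rangle\ge0$. Then
$$D_{k-1}(u^\dagger)-D_k(u^\dagger)=D_{k-1}(u_k)+\lambda^{-1}\langle\eta_k,u_k-u^\dagger\rangle,\qquad \langle\eta_k,u_k-u^\dagger\rangle\ge g(u_k).$$
Summing gives the inequality in i). The sequence $\{g(u_k)\}$ is summable and nonincreasing, so $kg(u_k)\to0$. By (1), the inequality $D_k(u^\dagger)\le h(u^\dagger)$ gives
$$\tfrac12\|u_k\|^2\le\langle\xi_k,u^\dagger\rangle\le\|u_k\|\|u^\dagger\|,$$
which is ii). Finally, iii) follows from compactness, the lower semicontinuity of $g$, and the continuity of $K:L^1\to L^\infty$. □

## 3 The image selected by the iteration

We first record the favorable cases. The proof adapts the reflection argument used by Bruck [4] for even functions. The Gaussian case is known [8].

**Proposition 3.1.** *Let $q=2$ and let (A) hold. Assume that $S\in\{S_G,S_L,S_\Lambda\}$, or that $S=S_P$ and $\operatorname{ess\,inf}f>0$. Then $\|u_k\|\to\|u^\dagger\|$, and every cluster point of $\{u_k\}$ is a minimal norm solution.*

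*Proof:* For each $T\ge1$ there is a constant $C_T$ such that
$$g\big(u^\dagger-T(u_k-u^\dagger)\big)\le C_T\,g(u_k)\quad\text{for all large }k.$$
For $S_G$ and $S_L$ this follows from homogeneity. For $S_\Lambda$ it holds because the modified $\varphi$ is comparable to $\min\{r^2,|r|\}$. For $S_P$ it holds because $(Ku_k-f)/f\to0$ uniformly.

Write the subgradient inequality for $\eta_j$ at the point $u^\dagger-T(u_k-u^\dagger)$ and sum over $j\le k$. By Proposition 2.2,
$$T\lambda\langle\xi_k,u_k-u^\dagger\rangle\le C_T\,k\,g(u_k)+\lambda h(u^\dagger).$$
Since $h(u_k)-h(u^\dagger)\le\langle\xi_k,u_k-u^\dagger\rangle$ and $T$ is arbitrary, $\limsup h(u_k)\le h(u^\dagger)$. Lower semicontinuity of the norm completes the proof. □

For an interval $I\subset(0,1)$, we call $I\times(0,1)^{d-1}$ a *strip* and write $1_I$ for its indicator function. Our main result is the following.

**Theorem 3.2.** *Let $f\in L^\infty(\Omega)$ satisfy $f>0$ a.e. and $\operatorname{ess\,inf}f=0$, and let $S=S_P$. Let $1<\Gamma<2$ if $q=2$, and $1<\Gamma<\infty$ if $q=1$. For every sufficiently small $\lambda>0$ there are a blur $K$ and solutions $u^\dagger,u^{(1)},u^{(2)}$ of $Ku=f$, which are positive multiples of the indicators of three disjoint strips, such that:*

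*i) $u^\dagger$ is the unique minimal norm solution, and $K^*v\in\partial h(u^\dagger)$ for some $v\in L^\infty(\Omega)$;*

*ii) Algorithm 2.1 generates exactly one sequence; it is bounded, $u_k\ge0$ and $\operatorname{ess\,inf}Ku_k>0$ for $k\geq1$, and $\|Ku_k-f\|_\infty\to0$;*

*iii) the cluster points of $\{u_k\}$ are exactly $u^{(1)}$ and $u^{(2)}$, and*
$$\|u^{(1)}\|=\|u^{(2)}\|>\Gamma\|u^\dagger\|.$$

The proof is given in Section 4. For $q=2$, Proposition 2.2 ii) shows that the range of $\Gamma$ is optimal. Moreover, by Proposition 3.1, the Gaussian, Laplace and capped Poisson iterations with the same $K$, $f$ and $\lambda$ all converge to $u^\dagger$. Combining the two results gives a characterization.

**Corollary 3.3.** *Let $q=2$, $S=S_P$, and let $f\in L^\infty(\Omega)$ be positive a.e. The following are equivalent:*

*i) $\operatorname{ess\,inf}f>0$;*

*ii) for every $K$ satisfying (A) and every $\lambda>0$, all cluster points of $\{u_k\}$ are minimal norm solutions;*

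*iii) for every $K$ satisfying (A) with a unique minimal norm solution, and every $\lambda>0$, the sequence $\{u_k\}$ converges in $L^1(\Omega)$.*

**Remark 3.4.** Let $q=2$. The sequence of Theorem 3.2 is admissible in the inexact algorithm of [14] for any tolerances, and exact data are admissible at every noise level. The construction gives $g(u_k)>0$ for all $k$. Hence both stopping indices of [14] tend to infinity as the noise level tends to zero, and the stopped iterates cluster only at $u^{(1)}$ or $u^{(2)}$. This is consistent with [14], where the limits are only claimed to be solutions. In contrast, minimizers of the one-step functional $g+\alpha h$ converge to $u^\dagger$ as $\alpha\to0$, since they satisfy $h\le h(u^\dagger)$ and $g\le\alpha h(u^\dagger)$.

## 4 Construction for data that are not bounded away from zero

The Poisson update adds $\lambda^{-1}K^*(f/Ku_k-1)$ to $\xi_{k-1}$. The function $f/Ku_k-1$ is at least $-1$, but has no upper bound. Thus an iterate with $Ku_k\ll f$ on a small dark set deposits a large multiplier there at little cost. This attracts a later iterate with $Ku\gg f$ on the same set. We arrange for this to repeat forever, on darker and darker sets.

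Replacing $(f,u,\lambda)$ by $(f/T,u/T,\lambda T^{q-1})$, we may assume $0<f\le1$. The iteration will be divided into stages. Stage $n$ consists of $N_n$ steps, during which $Ku_k$ equals a fixed function $w_n$. We write
$$r_n=w_n-f,\qquad \omega_n=N_n/\lambda,\qquad W_n=\omega_n\Big(\frac f{w_n}-1\Big),\qquad V_n=W_1+\dots+W_n,\qquad V_0=0 .$$
At the end of stage $n$ the subgradient will be $K^*V_n$.

A *layer* is a set $\{t'\le f<t''\}$ of positive measure, with $t'>0$, on which $f$ is not a.e. constant. By the assumptions on $f$, every set $\{f<t\}$ with $t>0$ contains any finite number of disjoint layers, and its measure tends to zero with $t$. On a layer, $1$ and $f$ are linearly independent. Hence the layer supports a bounded function $\psi$ with any prescribed values of $\int\psi$ and $\int\psi f$.

### 4.1 Target values

The first $p$ steps will raise the norm of the iterates above $\Gamma m$, where $m=\|u^\dagger\|$. In the next lemma, $c_k$, $s_k$ and $M_{kj}$ are targets for $\|u_k\|$, $\langle V_k,f\rangle$ and $\langle V_k,w_j\rangle$.

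**Lemma 4.1.** *There are an integer $p\ge2$ and positive numbers $m,c_k,s_k,M_{kj}$ $(1\le k,j\le p)$ such that, with $\rho_k=c_k^{q-1}$, $s_0=M_{0j}=0$, $Q=p+3$ and $\theta=1/(20Q)$:*

*(T1) $M_{kk}=c_k^q$, and $M_{kj}<\rho_kc_j$ for $j\ne k$;*

*(T2) $s_{k-1}<s_k<\rho_km$, and $c_p>\Gamma m$;*

*(T3) the numbers $e_{kj}=(M_{kj}-s_k)-(M_{k-1,j}-s_{k-1})$ satisfy $e_{jj}<0$, and $e_{kj}>e_{jj}$ for $k\ne j$;*

*(T4) $\min\{m,c_1,\dots,c_p\}\ge7/\theta$, $c_p\ge m+2$ and $s_p\ge2\rho_p$.*

*Proof:* Multiplying $m,c_k$ by a large number $T$, and $s_k,M_{kj}$ by $T^q$, preserves (T1)–(T3) and gives (T4). It suffices to obtain (T2) and (T3) with $M_{kj}=\rho_kc_j$, because a slight decrease of the off-diagonal entries then gives (T1).

For $q=1$, take $p=2$, $c_1=1$, $c_2>5\Gamma$, $s_1=3$, $s_2=4$ and $m=5$. Then $e_{11}=-2$, $e_{21}=e_{22}=-1$ and $e_{12}=c_2-3$.

For $q=2$, take
$$c_k=\sum_{i\le k}\frac1i,\qquad x_k=\frac4{4k+1},\qquad s_k=\sum_{i\le k}\Big(\frac{c_i}i+x_i\Big),\qquad m=\frac{c_p}2+3 .$$
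We have $s_k\le\frac12c_k^2+1+c_k<c_km$, and $c_p/m\to2$ as $p\to\infty$. This gives (T2) for large $p$. Moreover $e_{jj}=-x_j$ and
$$e_{kj}-e_{jj}=\frac{c_j-c_k}k+x_j-x_k .$$
For $j\ne k$ this is positive, as one sees by summing $i^{-2}<x_{i-1}-x_i<(i(i-1))^{-1}$ over $\min\{j,k\}<i\le\max\{j,k\}$. □

We fix these numbers and put, for $n\ge p$,
$$\Delta=c_p^q-s_p>0,\qquad b_n=8^{p-n},\qquad \mu_n=\Delta/b_{n+1}.$$

### 4.2 The first $p$ steps

Let $N_1=\dots=N_p=1$. Put $G_j=-e_{jj}$ and $G=\max_jG_j$. Define $\mu_{kj}=e_{kj}-e_{jj}>0$ for distinct $k,j\le p$, and add the one further entry $\mu_{p,p+1}=\mu_p$.

Fix disjoint layers $A_*,A_0,A_1,\dots,A_p$. For $1\le k\le p$, fix a bounded function $\psi_k$ supported in $A_k$ with
$$\int\psi_kf=s_k-s_{k-1},\qquad \int\psi_k=G-\sum_j\mu_{kj}.$$
**From now on, constants in $O(\cdot)$ depend only on the objects fixed so far, and $\varepsilon\in(0,1)$ is sufficiently small in terms of these objects.**

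Let $t>0$ be so small that $\{f<t\}$ misses these layers. For small $\lambda$, choose the following disjoint subsets of $\{f<t\}$:

- a set $R_p=\{f<t_p\}$ with $0<|R_p|\le\lambda^2$;
- a set $H$ of measure $\lambda G$;
- sets $F_p$ and $E_{kj}$ (for distinct $k,j\le p$), each of measure $\lambda^2$.

Let $E_p=E_{p,p+1}$ be a subset of $F_p$ of positive measure, to be specified in Section 4.3. For $k\le p$ define
$$w_k=\begin{cases} f/(1+\lambda\psi_k)&\text{on }A_k,\\ f+G_k/G&\text{on }H,\\ f/(1+\lambda\mu_{kj}/|E_{kj}|)&\text{on each }E_{kj},\\ f+1&\text{on }R_p\text{ and on each }E_{jk},\\ f&\text{elsewhere.}\end{cases}$$
For small $\lambda$ we have $w_k\le2$ and $\operatorname{ess\,inf}w_k>0$.

**Lemma 4.2.** *One can fix $t$ so that, for all sufficiently small $\lambda$, every choice of $E_p$, and all $k,j\le p$,*
$$\Big|\int V_k\Big|\le\varepsilon,\qquad|\langle V_k,f\rangle-s_k|\le\varepsilon,\qquad|\langle V_k,w_j\rangle-M_{kj}|\le\varepsilon .$$

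*Proof:* The function $W_k$ equals $\psi_k$ on $A_k$, $-(1+O(t))/\lambda$ on $H$, and $\mu_{kj}/|E_{kj}|$ on $E_{kj}$. Its remaining part has $L^1$ norm $O(\lambda)$. Hence, up to errors $O(t+\lambda)$ and with $\mu_{kk}=0$,
$$\int W_k=0,\qquad\langle W_k,f\rangle=s_k-s_{k-1},\qquad\langle W_k,r_j\rangle=-G_j+\mu_{kj}=e_{kj}.$$
Now sum over $k$. □

Fix such $t$ and $\lambda$. Once $E_p$ has been chosen, we put
$$\hat c_k=\langle V_k,w_k\rangle^{1/q}=c_k+O(\varepsilon)\quad(k\le p),\qquad c=\hat c_p,\qquad\rho=c^{q-1}.$$
For every choice of $E_p$ we have $c>\Gamma m$, $c\ge m+1$ and $1\le\rho\le2\rho_p$.

### 4.3 The later stages

Put $\delta_n=\varepsilon b_n$, $\sigma_n=2\rho_p+\omega_1+\dots+\omega_n$ and $\zeta_p=1$. For $n=p+1,p+2,\dots$ we make the following choices, in this order.

1. Choose disjoint layers $A_n,Z_n,F_n\subset R_{n-1}$, with $(1+\mu_n)f\le\delta_n^2$ on $F_n$. Choose a bounded $\psi_n$ supported in $A_n\cup Z_n$ such that
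$$\int\psi_nf=0,\qquad\int\psi_n=-\mu_n-\delta_n,\qquad\int_{Z_n}\psi_nf=1. \tag{2}$$
2. Choose a large integer $N_n$, and then a small $\zeta_n>0$, as explained below.
3. Choose $R_n=\{f<t_n\}\subset R_{n-1}$ disjoint from the three layers, with $0<|R_n|\le\zeta_n$ and $\sigma_n|R_n|\le1/4$.
4. Choose $E_{n-1}\subset F_{n-1}$ with $0<|E_{n-1}|\le\min\{\zeta_{n-1},\zeta_n\}$.

For a parameter $\beta_n\in[b_n/2,2b_n]$, define
$$w_n=\begin{cases} f+\beta_n&\text{on }E_{n-1}\cup R_n,\\ f/\big(1+\mu_n/(\omega_n|E_n|)\big)&\text{on }E_n,\\ f\,\big(1-(\psi_n+\alpha_n)/\omega_n\big)&\text{on }A_n\cup Z_n,\\ f&\text{elsewhere,}\end{cases}$$
where the constant $\alpha_n$ is determined by $\int w_n=\int f$. By (2), $\alpha_n$ is affine in $\beta_n$, and $|\alpha_n|\int_{A_n\cup Z_n}f\le\omega_n\zeta_n$.

In item 2 we require that, for all such $\beta_n$ and all admissible sets $E_{n-1},E_n,R_n$ of measure at most $\zeta_n$,
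$$\Big\|W_n-\psi_n-\frac{\mu_n}{|E_n|}1_{E_n}\Big\|_1\le\delta_n^2,\qquad(\sigma_{n-1}+\|\psi_n\|_\infty)\|r_n\|_1\le\delta_n^2,\qquad\frac{\|\psi_n\|_\infty+|\alpha_n|}{\omega_n}\le b_n. \tag{3}$$
This is possible. For fixed large $N_n$ and $\zeta_n\to0$, we have, uniformly in these choices,
$$\alpha_n\to0,\qquad\|r_n\|_1\to\frac{\|f\psi_n\|_1}{\omega_n},\qquad\Big\|W_n-\psi_n-\frac{\mu_n}{|E_n|}1_{E_n}\Big\|_1\to\Big\|\frac{\psi_n^2}{\omega_n-\psi_n}\Big\|_1,$$
and these limits tend to zero as $N_n\to\infty$.

It follows that $\|r_n\|_\infty\le2b_n$, $w_n\le2$ and $\operatorname{ess\,inf}w_n>0$. Put $\beta_j=1$ for $j\le p$. We will use the following facts about supports, valid for $n>p$:

- $r_n$ and $W_n$ vanish outside $E_{n-1}\cup R_{n-1}$.
- On $R_{n-1}$ we have $w_j=f+\beta_j$ and $-\omega_j\le W_j\le0$, for all $j\le n-1$.
- On $E_{n-1}$ we have $-\omega_j\le W_j\le0$ for $j\le n-2$, and $W_{n-1}=\mu_{n-1}/|E_{n-1}|$.

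**Lemma 4.3.** *The parameters $\beta_n$ can be chosen so that, for all $n>p$,*
$$|\langle W_n,f\rangle|\le2\delta_n^2,\qquad\Big|\int W_n+\delta_n\Big|\le\delta_n^2,\qquad|\langle W_n,w_j\rangle+\beta_j\delta_n|\le3\delta_n^2\quad(j<n), \tag{4}$$
$$|\langle V_k,r_n\rangle|\le\delta_n^2\quad(k\le n-2), \tag{5}$$
$$\langle V_{n-1},w_n\rangle=\langle V_n,w_n\rangle=c^q. \tag{6}$$

*Proof:* The function $\psi_n+\mu_n|E_n|^{-1}1_{E_n}$ is supported in $R_{n-1}$. It has integral $-\delta_n$, and its pairing with $f$ lies in $[0,\delta_n^2]$. Together with the first inequality in (3), this gives (4). The second inequality in (3) and the support facts give (5), and also
$$|\langle V_{n-1},r_n\rangle-\mu_{n-1}\beta_n|\le\delta_n^2 .$$
These estimates hold for all admissible parameters.

Suppose that the parameters of the stages before $n$ have been chosen. By Lemma 4.2 and (4), $\langle V_{n-1},f\rangle=s_p+O(\varepsilon)$. Since $c^q=s_p+\Delta+O(\varepsilon)$, we obtain
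$$\langle V_{n-1},w_n\rangle-c^q=\Delta(\beta_n/b_n-1)+O(\varepsilon).$$
The left side is continuous in $\beta_n$ and changes sign on $[b_n/2,2b_n]$. We let $\beta_n$ be a zero. Finally, $\langle W_n,w_n\rangle=\omega_n\int(f-w_n)=0$, which gives the second equality in (6). □

Since $\beta_j\ge4b_n$ for $j<n$, (4) implies
$$\langle W_n,w_j\rangle<0\qquad(n>p,\ j<n). \tag{7}$$
Also, by Lemma 4.2 and (4), for all $n\ge1$ and $k=\min\{n,p\}$,
$$\int V_n=O(\varepsilon),\qquad\langle V_n,f\rangle=s_k+O(\varepsilon),\qquad\langle V_n,w_j\rangle=M_{kj}+O(\varepsilon)\quad(j\le p). \tag{8}$$

Next we write $w_j-w_{j+2}$ as a difference of nonnegative functions. They will be the blurred images of the pieces that a strip loses and gains when it slides to the right. For $i=1,2$, let $J_i=\{p+i,p+i+2,p+i+4,\dots\}$.

**Lemma 4.4.** *There are functions $\gamma_j,\ell_j\ge0$ $(j>p)$ with $\gamma_j-\ell_j=w_j-w_{j+2}$ such that, for all $n\ge1$:*

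*i) $\|\gamma_j\|_\infty+\|\ell_j\|_\infty=O(b_j)$, and $\delta_j\int_{A_0}f\le\int\ell_j=\int\gamma_j=O(\delta_j)$;*

*ii) $\chi_i:=f-\sum_{j\in J_i}\ell_j$ is nonnegative and nonzero for $i=1,2$;*

*iii) $\langle V_n-\rho,\ell_j\rangle<0$ for $n\le j$, while $\langle V_n-\rho,\gamma_j\rangle<0<\langle V_n-\rho,\ell_j\rangle$ for $n>j$;*

*iv) $\langle V_n,\ell_j\rangle=O(\delta_j)$; moreover $\langle V_n,\gamma_j\rangle=\Delta+O(\varepsilon)$ if $j\in\{n,n+1\}$, and $\langle V_n,\gamma_j\rangle=O(\delta_j)$ otherwise.*

*Proof:* Let $\pi_j=-\frac12\langle W_{j+1},w_j\rangle$. By (4) and (7), $0<\pi_j=O(\delta_j)$. We claim that
$$-O(\delta_j)\le\langle V_n,w_j-w_{j+2}\rangle\le-2\pi_j\qquad(n>j). \tag{9}$$
For $n=j+1$, the upper bound is an equality by (6). The increment at $n=j+2$ is $\langle W_{j+2},w_j\rangle<0$. The later increments are at most $-(\beta_j-\beta_{j+2})\delta_n+6\delta_n^2<0$. Each increment is $O(\delta_n)$, so (9) follows.

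With $r_j^-=\max\{-r_j,0\}$ and a number $\tau_j$ to be determined, put
$$\ell_j=r_j^-+\delta_jf1_{A_0}+\tau_jf1_{Z_{j+1}},\qquad\gamma_j=\ell_j+w_j-w_{j+2}. \tag{10}$$
The three terms of $\ell_j$ vanish on $E_{j+1}\cup R_{j+1}$. Hence their pairings with $V_n$ do not depend on $n$ for $n>j$. We estimate them in turn.

The function $r_j^-\le f$ is supported in $A_j\cup Z_j\cup E_j\subset R_{j-1}\setminus R_j$. By (3), its pairings with $\rho,W_1,\dots,W_{j-1}$ and $\psi_j$ have absolute values adding up to at most $\delta_j^2$. Its pairing with $W_j-\psi_j$ is at most $2\delta_j^2$ in absolute value, and that with $W_{j+1}$ is at most $\delta_{j+1}^2$. Thus
$$|\langle V_n-\rho,r_j^-\rangle|\le4\delta_j^2\quad\text{for all }n.$$

Every $V_n$ vanishes on $A_0$. So the second term contributes $-\rho\delta_j\int_{A_0}f$ to $\langle V_n-\rho,\ell_j\rangle$. For small $\varepsilon$, the first two contributions together are negative and $O(\delta_j)$.

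Since $Z_{j+1}\subset R_j$ and $\sigma_j|R_j|\le1/4$, the number $\langle V_n-\rho,f1_{Z_{j+1}}\rangle$ lies in $[-1/4,0]$ for $n\le j$. By (2) and (3), it lies in $[1/2,2]$ for $n>j$.

We can therefore choose $0<\tau_j=O(\delta_j)$ so that $\langle V_n-\rho,\ell_j\rangle=\pi_j$ for all $n>j$. For $n\le j$ this pairing is negative. Together with (9), this proves iii).

Property i) follows from (3) and (10), and the first statement of iv) follows from the estimates above. The statement about $\gamma_j$ follows from (5) if $n\le j-2$, from (5), (6) and (8) if $n\in\{j-1,j\}$, and from (9) if $n>j$.

For $j\in J_i$, the sets $A_j\cup Z_j\cup E_j$ and $Z_{j+1}$ are all disjoint and miss $A_0$. Since $\tau_j\le1$ and $\sum_j\delta_j<1$, we obtain ii). Finally, $\gamma_j\ge r_j^+-r_{j+2}\ge0$, because $r_{j+2}\le2b_{j+2}\le\beta_j$ and $r_{j+2}$ is supported in $R_j$, where $r_j=\beta_j$. □

### 4.4 The blur

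We divide $(0,1)$ into intervals called cells. To a bounded, nonzero function $y\ge0$ on $\Omega$ we assign a *cell* $C$ of length $\int y$, and we set
$$\kappa(x',x)=\frac{y(x')}{\int y}\qquad\text{for }x_1\in C .$$
Then $K1_C=y$, and $K^*v$ equals the constant $\langle v,y\rangle/|C|$ on the strip over $C$. Put
$$a_j=\tfrac12\Big(\hat c_j-\int w_j\Big)\quad(j\le p),\qquad a^\dagger=\tfrac12\Big(m-\int f\Big),\qquad a_n=a=\tfrac12\Big(c-\int f\Big)\quad(n>p).$$
By (T4), all these numbers are at least $3/\theta$, and $m\le2a$. We form $Q=p+3$ intervals, called *windows*:

- For $j\le p$, the window $I_j$ is the single cell of $w_j/a_j$.
- The window $I^\dagger$ is the single cell of $f/a^\dagger$.
- For $i=1,2$, the $i$-th *sliding window* consists, from left to right, of the cells of $\gamma_j/a$ with $j\in J_i$ increasing, the cell of $\chi_i/a$, and the cells of $\ell_j/a$ with $j\in J_i$ increasing.

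The functions belonging to one window add up to a function $Y$ with $0\le Y\le\theta$. For a sliding window, this holds because $aY=w_{p+i}+\sum_{j\in J_i}\ell_j\le3$. In particular, windows have length at most $\theta$.

On each side of each window we put a *side cell*, belonging to the function $\frac12(1/Q-Y)$. Its length is at least $9\theta$. A window and its two side cells form a block of length $1/Q$, whose functions add up to the constant $1/Q$. We place the $Q$ blocks side by side in $(0,1)$. Then $K1=K^*1=1$, and $\kappa$ is bounded by Lemma 4.4 i). Thus $K$ is a blur.

For $n\in J_i$, let $I_n$ extend from the left end of the cell of $\gamma_n/a$ to the left end of the cell of $\ell_n/a$. With sums over $J_i$,
$$K(a1_{I_n})=\sum_{j\ge n}\gamma_j+\chi_i+\sum_{j<n}\ell_j=f+\sum_{j\ge n}(w_j-w_{j+2})=w_n .$$
Put $\hat c_n=c$ for $n>p$. Then, for all $n\ge1$,
$$U_n:=a_n1_{I_n}\quad\text{satisfies}\quad KU_n=w_n,\qquad\|U_n\|=2a_n+\int w_n=\hat c_n. \tag{11}$$
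As $n\to\infty$ in $J_i$, the functions $U_n$ converge in $L^1$ to $u^{(i)}=a1_{B_i}$, where $B_i$ is an interval in the $i$-th sliding window. We put $u^\dagger=a^\dagger1_{I^\dagger}$. All three functions solve $Ku=f$, and
$$\|u^{(1)}\|=\|u^{(2)}\|=c>\Gamma m=\Gamma\|u^\dagger\|. \tag{12}$$

### 4.5 Verification of the iteration

Functions $K^*v$ depend only on $x_1$, and we regard them as functions on $(0,1)$. The next lemma reduces the computation of their dual norm to the windows.

**Lemma 4.5.** *Let $v\in L^\infty(\Omega)$ with $|\int v|\le\theta$, and let $\xi=K^*v$. Assume that*
$$-\theta\le\int_I\xi\le2+|I|\quad\text{for every interval $I$ contained in a window.} \tag{13}$$
*Call such an interval tight if the upper bound is attained, and assume that each window contains at most one tight interval, up to endpoints. Then $\langle\xi,u\rangle\le\|u\|$ for all $u\in BV(\Omega)$. Equality holds exactly for the nonnegative combinations of indicators of tight intervals.*

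*Proof:* For an interval $I\subset(0,1)$ we have $\|1_I\|=|I|+\nu(I)$, where $\nu(I)$ is the number of its endpoints in $(0,1)$. We first show that $|\int_I\xi|<\|1_I\|$ for every nondegenerate interval that is not tight.

Let $P(x)=\int_0^x\xi$. At the ends of the blocks, $P(i/Q)=(i/Q)\int v$. If $x$ lies in the window $(z,z')$ of the $i$-th block, then
$$P(x)=\frac{i-1/2}Q\int v+\frac12\Big(\int_z^x\xi-\int_x^{z'}\xi\Big).$$
Since $P$ is affine on side cells, (13) gives $|P|\le1+2\theta$ everywhere. Also $P(0)=0$ and $|P(1)|\le\theta$. Thus $|\int_I\xi|\le\nu(I)+4\theta$, which settles the case $|I|>4\theta$.

Let $|I|\le4\theta$. The integral of $\xi$ over a side cell lies in $[-1-\theta,\theta]$, so $-(1+\theta)/(9\theta)\le\xi\le1/9$ there. Since $I$ meets at most one window,
$$\int_I\xi\ge-\theta-\tfrac49(1+\theta)>-1>-\|1_I\| .$$
If $I$ meets no window, then $\int_I\xi\le|I|/9$. If it meets a window $Z$, then $\nu(I)=2$ and
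$$\int_I\xi\le2+|I\cap Z|+\tfrac19|I\setminus Z|\le\|1_I\|,$$
with equality throughout only if $I$ is tight.

Let $d=1$. We have $u=\int_0^\infty(1_{\{u>s\}}-1_{\{u<-s\}})\,ds$, and the coarea formula [1, Theorem 3.40] gives
$$\|u\|=\int_0^\infty\big(\|1_{\{u>s\}}\|+\|1_{\{u<-s\}}\|\big)\,ds .$$
Almost every level set is a finite union of intervals with disjoint closures, over which the norm is additive. The inequality and its equality cases follow.

For $d>1$, let $\bar u$ be the average of $u$ over $x_2,\dots,x_d$. Then
$$\langle\xi,u\rangle=\langle\xi,\bar u\rangle\le\|\bar u\|\le\|u\|_1+|D_1u|(\Omega)\le\|u\| .$$
Equality in the last step forces $D_2u=\dots=D_du=0$, that is, $u=\bar u$. □

**Proposition 4.6.** *For every $n\ge1$, the function $v=V_n/\hat c_n^{\,q-1}$ satisfies the assumptions of Lemma 4.5. The only tight interval is $I_n$ if $n<p$. The tight intervals are $I_n$ and $I_{n+1}$ if $n\ge p$.*

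*Proof:* Let $k=\min\{n,p\}$ and $\xi=K^*v$. By (8), $|\int v|\le\theta$.

*Windows with one cell.* On these, $\xi$ is a positive constant by (8). Hence only the whole window needs to be tested, and only it can be tight. For $I_j$ with $j\le p$, the upper bound in (13) reads
$$\langle V_n,w_j\rangle\le\hat c_n^{\,q-1}\hat c_j.$$
It is strict for $j\ne k$, by (8) and (T1). It is an equality for $j=n\le p$, by the definition of $\hat c_n$. It is strict for $j=p<n$, by (7). For $I^\dagger$ the bound reads $\langle V_n,f\rangle\le\hat c_n^{\,q-1}m$, and it is strict by (8) and (T2).

*A sliding window with $J_i\cap\{n,n+1\}=\emptyset$.* By Lemma 4.4 iv), the integral of $|\xi|$ over the cells of all $\gamma_j/a$ and $\ell_j/a$ is $O(\varepsilon)$. Also $\langle V_n,\chi_i\rangle=s_k+O(\varepsilon)>0$. Thus every interval $I$ in this window satisfies
$$-O(\varepsilon)\le\int_I\xi\le\frac{s_k}{a\rho_k}+O(\varepsilon)<\frac ma\le2 .$$

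*A sliding window with $j\in J_i\cap\{n,n+1\}$.* Here $n\ge p$, so $v=V_n/\rho$. The function $\Phi(x)=a\rho\int_0^x(\xi-1)$ is affine on the cell of $y/a$, with increment $\langle V_n-\rho,y\rangle$. Indices $l\in J_i$ with $l<j$ satisfy $l<n$, and those with $l\ge j$ satisfy $l\ge n$. By Lemma 4.4 and (T4), $\Phi$ behaves as follows from left to right.

| Cells | Behavior of $\Phi$ |
|---|---|
| $\gamma_l/a$, $l<j$ | strictly decreasing, by $O(\varepsilon)$ in total |
| $\gamma_j/a$ | strictly increasing, by $\Delta+O(\varepsilon)$ |
| $\gamma_l/a$, $l>j$ | total variation $O(\varepsilon)$ |
| $\chi_i/a$ | strictly increasing, by at least $s_p-\rho_p-O(\varepsilon)\ge1/2$ |
| $\ell_l/a$, $l<j$ | strictly increasing |
| $\ell_l/a$, $l\ge j$ | strictly decreasing, by $O(\varepsilon)$ in total |

Hence, on the window, $\Phi$ attains its minimum only at the left end of $I_j$, and its maximum only at the right end of $I_j$. By (6), the difference of these two values is
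$$\langle V_n-\rho,w_j\rangle=c^q-\rho\int f=2a\rho .$$
This proves the upper bound in (13), with equality only for $I_j$. The lower bound holds because the total decrease of $\Phi$ on the window is $O(\varepsilon)$. □

*Proof of Theorem 3.2:* By (1), (11), Lemma 4.5 and Proposition 4.6,
$$K^*V_n\in\partial h(U_n)\quad(n\ge1),\qquad K^*V_{n-1}\in\partial h(U_n)\quad(n>p).$$
For $k=N_1+\dots+N_{n-1}+l$ with $1\le l\le N_n$, put
$$u_k=U_n,\qquad\eta_k=K^*\Big(1-\frac f{w_n}\Big),\qquad\xi_k=K^*\Big(V_{n-1}+\frac l{N_n}W_n\Big).$$
Then $\eta_k+\lambda(\xi_k-\xi_{k-1})=0$. Since $N_n=1$ for $n\le p$ and subdifferentials are convex, $\xi_k\in\partial h(u_k)$. Since $\operatorname{ess\,inf}w_n>0$ and $K$ maps into $L^\infty(\Omega)$, the function $g$ is Gâteaux differentiable at $u_k$, with $\partial g(u_k)=\{\eta_k\}$. Therefore this sequence is generated by Algorithm 2.1.

To prove uniqueness, let $u$ be any minimizer at step $k$, for the above $\xi_{k-1}$. Then
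$$\big[g(u)-g(u_k)-\langle\eta_k,u-u_k\rangle\big]+\lambda\big[h(u)-h(u_k)-\langle\xi_k,u-u_k\rangle\big]=0,$$
so both brackets vanish. The first gives $Ku=w_n$, by strict convexity of $\varphi$. The second gives $\xi_k\in\partial h(u)$, and hence $\langle\xi_k,u\rangle=\hat c_n^{\,q-1}\|u\|$.

The functional $K^*V_n$ has positive weight in the convex combination $\xi_k$, so it satisfies the same equality. By Lemma 4.5, $u$ is a combination of $U_n$ and $U_{n+1}$. The functions $w_n$ and $w_{n+1}$ are linearly independent, because they are distinct and both equal $f$ on $A_0$. Thus $u=U_n$, and then $\eta_k$ and $\xi_k$ are determined as well. Together with $\|r_n\|_\infty\to0$, (11) and (12), this proves ii) and iii).

It remains to prove i). The functions $1,f,f1_{A_0},r_1,\dots,r_p$ are linearly independent on $A_*\cup A_0\cup\dots\cup A_p$. This is seen by restricting successively to $A_*$, to $A_0$ and to each $A_j$, where $\psi_j\neq0$ by (T2). Hence there is a bounded $v^\dagger$, supported in this union, with
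$$\int v^\dagger=\langle v^\dagger,f1_{A_0}\rangle=0,\qquad\langle v^\dagger,w_j\rangle=0\quad(j\le p),\qquad\langle v^\dagger,f\rangle=m .$$
By (10), $v^\dagger$ annihilates all $\gamma_j$ and $\ell_j$. So within the windows, $K^*v^\dagger$ vanishes except on $I^\dagger$ and on the cells of $\chi_1/a$ and $\chi_2/a$. Its integral is $m/a^\dagger=2+|I^\dagger|$ over the first of these, and $m/a\le2$ over each of the other two.

Lemma 4.5 therefore applies, with $I^\dagger$ as the only tight interval. Every solution $u$ satisfies $m=\langle K^*v^\dagger,u\rangle\le\|u\|$, with equality only for $u=u^\dagger$. By (1), $K^*(m^{q-1}v^\dagger)\in\partial h(u^\dagger)$. □

## 5 Conclusion

For the dual norm based iteration, the fidelity term can change the image recovered from exact data. With bounded positive data and bounded doubly stochastic kernels, the Poisson iteration is guaranteed to select a minimal norm solution exactly when the data are bounded away from zero. Otherwise it can fail to converge, even though every step is unique, every iterate is nonnegative and the source condition holds. The sharp bound on the resulting excess of the norm is a factor $2$. Capping the ratio $f/Ku_k$ in the gradient of the fidelity restores the selection for all such data.

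The blur that we construct depends on $f$ and $\lambda$ and varies in space. We do not know whether the same behavior can occur for a convolution operator.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] A. Benfenati and V. Ruggiero, *Inexact Bregman iteration with an application to Poisson data reconstruction*, Inverse Problems 29, 065016, 2013.

[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195, 553–603, 2022.

[4] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. 18, 15–26, 1975.

[5] C. Brune, A. Sawatzky, and M. Burger, *Primal and dual Bregman methods with application to optical nanoscopy*, Int. J. Comput. Vis. 92, 211–229, 2011.

[6] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. 3, 538–543, 1993.

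[7] K. Frick, D. A. Lorenz, and E. Resmerita, *Morozov's principle for the augmented Lagrangian method applied to linear inverse problems*, Multiscale Model. Simul. 9, 1528–1548, 2011.

[8] K. Frick and O. Scherzer, *Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method*, J. Integral Equations Appl. 22, 217–257, 2010.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29, 403–419, 1991.

[10] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, *Characterizing implicit bias in terms of optimization geometry*, Proceedings of ICML, 2018; arXiv:1802.08246.

[11] H. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. 57, 35–61, 2004.

[12] A. N. Iusem and E. Resmerita, *A proximal point method in nonreflexive Banach spaces*, Set-Valued Var. Anal. 18, 109–120, 2010.

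[13] Q. Jin and M. Zhong, *Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms*, Numer. Math. 127, 485–513, 2014.

[14] M. Jung, E. Resmerita, and L. A. Vese, *Dual norm based iterative methods for image restoration*, UCLA CAM Report 09-88, 2009.

[15] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, *An iterative regularization method for total variation based image restoration*, Multiscale Model. Simul. 4, 460–489, 2005.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. 161, 307–345, 2017.
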